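# A short convergence proof for a one-layer penalty network started near a nonconvex feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan and Wang (2015) proposed a one-layer recurrent network, based on an exact penalty, for smooth nonconvex programs with inequality constraints. We give a short proof of their main result. Under a constraint qualification and a coercivity assumption, and for a large enough penalty weight, a state with small initial constraint violation becomes feasible in finite time, remains feasible, and approaches the Karush–Kuhn–Tucker set. The thresholds for the weight and the violation are uniform if some positive sublevel set of the violation is bounded. Otherwise they are uniform on bounded sets of initial states. The proof writes the penalty as a maximum over a cube of multipliers and then needs no nonsmooth calculus or invariance principle. Examples show that the restrictions on the initial state, which the original statements omit, cannot be dropped.

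**Keywords:** Nonconvex optimization; Exact penalty function; Recurrent neural network; Envelope theorem; Finite time convergence

## 1. Introduction

This note concerns the program

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

with continuously differentiable data $f,g_i:\mathbb R^n\to\mathbb R$ and a nonempty feasible region $\mathcal F$. Convexity is not assumed. We write $\mathcal G$ for the set of global solutions and $V=\sum_i\max\{0,g_i\}$ for the constraint violation.

Networks whose states solve optimization problems go back to Tank and Hopfield (1986). With a nonsmooth penalty, feasibility can be reached in finite time. Chong, Hui, and Żak (1999) showed this for linear programs, and Forti, Nistri, and Quincampoix (2004) for nonsmooth programs with convex constraints; see also Flåm, Hiriart-Urruty, and Jourani (2009). For nonconvex constraint sets, Nistri and Quincampoix (2005) proved convergence of a differential inclusion to the constrained critical points. Li, Yan, and Wang (2015) studied the subgradient flow of $f+V/\sigma$. Their main result, Theorems 2 and 3 of that paper, is convergence to the Karush–Kuhn–Tucker (KKT) set together with finite-time feasibility.

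That result needs a correction. It is printed for arbitrary states, and in that form it is false (Example 1). Its constants refer to a set $\mathcal D=\{V<r\}$, and the state must start in $\mathcal D$, as the authors assume when proving their Theorem 4. They also use compactness of the closure of $\mathcal D$, which their assumptions do not imply (Example 2). We prove the result for all initial states in $\mathcal D$ whenever its constants exist, and we treat the remaining case separately.

The proof rests on the classical identity

$$V(x)=\max_{\alpha\in[0,1]^m}\alpha^Tg(x),\qquad g=(g_1,\dots,g_m)^T. \tag{2}$$

The single equation $\alpha^Tg(x)=V(x)$ gives the chain rule when differentiated, survives passage to the limit, and becomes complementary slackness on $\mathcal F$. Our contributions, under Assumptions 1 and 2 of Section 3, are as follows.

1. Finite-time feasibility and convergence to the KKT set are proved from (2), for initial states in $\mathcal D$. The only outside result beyond basic real analysis is local existence of solutions.
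2. The original range $\sigma\le m_g/(2L_f)$, with the constants of Definition 4, widens to the sharp range $\sigma<m_g/L_f$.
3. Exactness of the penalty, and convergence to one optimal solution under generalized convexity, follow in a few lines.
4. If $\mathcal D$ is unbounded, the convergence results persist with constants that depend on a bounded set of initial states.

The individual devices are known, and Remark 2 credits them. What we offer is their arrangement into a shorter proof.

Section 2 collects definitions, and Section 3 proves two lemmas on the penalty. Section 4 contains the convergence analysis. Section 5 tests the hypotheses on examples, and Section 6 concludes.

## 2. Preliminaries

The norm is Euclidean and $\mu$ is Lebesgue measure. The $n\times m$ matrix $\nabla g(x)$ has columns $\nabla g_i(x)$.

**Definition 1.** The KKT set $\mathcal K$ consists of the points $z\in\mathcal F$ for which some $\lambda\ge0$ satisfies $\nabla f(z)+\nabla g(z)\lambda=0$ and $\lambda_ig_i(z)=0$ for all $i$.

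**Definition 2.** A measurable function $u$ on $[0,\infty)$ *almost converges* to $0$ if $\mu\{s\ge t:\|u(s)\|>\varepsilon\}\to0$ as $t\to\infty$, for every $\varepsilon>0$. A point $z$ is an *almost cluster point* of $u$ if $\mu\{s:\|u(s)-z\|\le\varepsilon\}=\infty$ for every $\varepsilon>0$.

An almost cluster point is in particular a cluster point as $t\to\infty$.

**Definition 3.** A differentiable function $h$ is *pseudoconvex* if $h(y)<h(x)$ implies $\langle\nabla h(x),y-x\rangle<0$. It is *quasiconvex* if $h(y)\le h(x)$ implies $\langle\nabla h(x),y-x\rangle\le0$.

**Proposition 1** (Aubin & Cellina, 1984, Chapter 2, Section 1, Theorem 3). *Let $\Phi$ be a locally bounded set-valued map on $\mathbb R^n$ with closed graph and nonempty convex values. From every initial point, $\dot x\in\Phi(x)$ has an absolutely continuous solution on some interval of positive length.*

Consequently, a bounded maximal solution is defined on $[0,\infty)$. Its velocity is bounded, so at a finite endpoint it would have a limit and could be continued.

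## 3. Exact penalty function

For $\sigma>0$, put $E_\sigma=f+V/\sigma$. Denote the set of maximizers in (2) by

$$A(x)=\{\alpha\in[0,1]^m:\alpha^Tg(x)=V(x)\}.$$

Thus $\alpha_i=1$ if $g_i(x)>0$, $\alpha_i=0$ if $g_i(x)<0$, and $\alpha_i\in[0,1]$ is free if $g_i(x)=0$. Set

$$\partial V(x)=\{\nabla g(x)\alpha:\alpha\in A(x)\}. \tag{3}$$

This is the explicit expression for Clarke's generalized gradient that defines the network of Li et al. (2015). We use only the formula.

The cube is compact and the equation defining $A$ is continuous. Hence:

> **(C)** If $x_k\to z$ and $\alpha^k\in A(x_k)$, then a subsequence of $(\alpha^k)$ converges to an element of $A(z)$.

**Lemma 1.** *Let $x(\cdot)$ be locally absolutely continuous. Then so is $v=V\circ x$. At every interior time $t$ at which $x$ and $v$ are differentiable,*

$$\dot v(t)=\langle\eta,\dot x(t)\rangle\qquad\text{for all }\eta\in\partial V(x(t)).$$

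**Proof.** The first claim holds because $V$ is locally Lipschitz. Fix $\alpha\in A(x(t))$. By (2), the function $s\mapsto v(s)-\alpha^Tg(x(s))$ is nonnegative, and it vanishes at $t$. Its derivative at $t$ is therefore zero. $\square$

We use two assumptions.

**Assumption 1.** If $z\in\mathcal F$, $\alpha\in A(z)$ and $\nabla g(z)\alpha=0$, then $\alpha=0$.

**Assumption 2.** $f(x)+V(x)\to+\infty$ as $\|x\|\to\infty$.

Assumption 1 is the Mangasarian–Fromovitz condition on $\mathcal F$. It is weaker than the linear independence assumed by Li et al. (2015). Assumption 2 is their Assumption 3. Their condition $\mathcal F=\operatorname{cl}(\operatorname{int}\mathcal F)$ is not used.

**Definition 4.** Positive numbers $(r,m_g,L_f)$ are *admissible on* $X\subseteq\mathbb R^n$ if

$$\|\nabla f(x)\|\le L_f,\qquad \|\eta\|\ge m_g \tag{4}$$

whenever $x\in X$, $0<V(x)<r$ and $\eta\in\partial V(x)$.

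The setting of Li et al. (2015) is $X=\mathbb R^n$, where (4) is required on $\mathcal D\setminus\mathcal F$. They state the lower bound on the boundary of $\mathcal F$ as well, but this must be excluded because $0\in\partial V$ there.

**Lemma 2.** *Under Assumption 1, admissible constants exist on every compact set $X$. They exist on $\mathbb R^n$ if $\{V\le r_0\}$ is bounded for some $r_0>0$.*

**Proof.** Continuity gives $L_f$. If no $r$ and $m_g$ work, there are $x_k\in X$ and $\alpha^k\in A(x_k)$ with $0<V(x_k)\to0$ and $\nabla g(x_k)\alpha^k\to0$. Each $\alpha^k$ has a coordinate equal to $1$. By compactness and (C), a subsequence of $(x_k,\alpha^k)$ tends to a pair $(z,\alpha)$ with $z\in\mathcal F$, $\alpha\in A(z)$, $\max_i\alpha_i=1$ and $\nabla g(z)\alpha=0$. This contradicts Assumption 1.

For the second claim, take $X=\{V\le r_0\}$ and decrease $r$ so that $r\le r_0$. $\square$

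## 4. Model analysis

The network is

$$\dot x(t)\in-\nabla f(x(t))-\frac1\sigma\,\partial V(x(t)),\qquad x(0)=x_0. \tag{5}$$

A *state* is a locally absolutely continuous function satisfying (5) almost everywhere. An *equilibrium* is a point at which the right-hand side contains $0$. Proposition 1 applies by (3) and (C). Uniqueness of states is not needed.

Given a state, write $v=V\circ x$. Call an interior time *good* if $x$ and $v$ are differentiable there and (5) holds. Almost every time is good. At a good time, Lemma 1 gives an $\eta\in\partial V(x)$ with

$$\dot x=-\nabla f(x)-\eta/\sigma,\qquad \dot v=\langle\eta,\dot x\rangle. \tag{6}$$

The next two theorems correspond to Theorems 3 and 2 of Li et al. (2015). We prove feasibility first.

**Theorem 1.** *Let $(r,m_g,L_f)$ be admissible on $X$, let $0<\sigma<m_g/L_f$, and put $\rho=m_g(m_g/\sigma-L_f)$. Let $x(\cdot)$ be a state with values in $X$ (no restriction if $X=\mathbb R^n$) and with $V(x_0)<r$. Then $V(x(t))$ is nonincreasing and*

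$$V(x(t))\le\max\{0,\;V(x_0)-\rho t\}.$$

*In particular, $x(t)\in\mathcal F$ whenever $t\ge V(x_0)/\rho$.*

**Proof.** At a good time with $0<v<r$, (4) and (6) give

$$\dot v\le-\|\eta\|\big(\|\eta\|/\sigma-L_f\big)\le-\rho. \tag{7}$$

Suppose that $a<b$, $v(a)<r$ and $v(b)>v(a)$. Let $a'$ be the last time in $[a,b]$ at which $v=v(a)$. On a short interval to the right of $a'$ we have $v(a')<v<r$, which contradicts the integral of (7). So $v$ never rises from a value below $r$, and since $v(0)<r$, it is nonincreasing.

If $v(t)>0$, then (7) holds almost everywhere on $[0,t]$, and so $v(t)\le v(0)-\rho t$. $\square$

**Theorem 2.** *Let Assumption 2 hold and let $x(\cdot)$ be a maximal state. Then:*

(i) *$\frac{d}{dt}E_\sigma(x(t))=-\|\dot x(t)\|^2$ for almost all $t$.*

*If $\sigma\le1$, or if the hypotheses of Theorem 1 hold, then:*

(ii) *$x(\cdot)$ is bounded and defined on $[0,\infty)$;*

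(iii) *$\dot x$ almost converges to $0$;*

(iv) *every cluster point of $x(\cdot)$, and hence every almost cluster point, is an equilibrium.*

*If the hypotheses of Theorem 1 hold, then:*

(v) *$\operatorname{dist}(x(t),\mathcal K)\to0$ as $t\to\infty$.*

**Proof.** (i) By (6), $\frac d{dt}E_\sigma(x)=\langle\nabla f(x)+\eta/\sigma,\dot x\rangle=-\|\dot x\|^2$.

(ii) By (i), $E_\sigma(x(t))\le E_\sigma(x_0)$. Along the state, $f+V\le E_\sigma$ if $\sigma\le1$, and $f+V\le E_\sigma+r$ in the setting of Theorem 1. By Assumption 2 the state is bounded, so it is defined on $[0,\infty)$.

(iii) The function $E_\sigma$ is bounded below along the bounded state. Hence (i) gives

$$\delta(t):=\Big(\int_t^\infty\|\dot x(s)\|^2\,ds\Big)^{1/2}\longrightarrow0 .$$

It follows that $\mu\{s\ge t:\|\dot x(s)\|>\varepsilon\}\le\delta(t)^2/\varepsilon^2\to0$.

(iv) Let $t_k\to\infty$ and $x(t_k)\to z$. The mean of $\|\dot x\|^2$ on $[t_k,t_k+1]$ is at most $\delta(t_k)^2$. So this interval contains a good time $s_k$ with $\|\dot x(s_k)\|\le\delta(t_k)$. By the Cauchy–Schwarz inequality, $\|x(s_k)-x(t_k)\|\le\delta(t_k)$, and thus $x(s_k)\to z$. Write

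$$-\dot x(s_k)=\nabla f(x(s_k))+\nabla g(x(s_k))\,\alpha^k/\sigma,\qquad\alpha^k\in A(x(s_k)).$$

Passing to the limit with (C) gives

$$0=\nabla f(z)+\nabla g(z)\,\alpha/\sigma,\qquad\alpha\in A(z). \tag{8}$$

(v) By Theorem 1, every cluster point $z$ is feasible. Then $\alpha\in A(z)$ means $\alpha_ig_i(z)=0$ for all $i$, so (8) is the KKT system with $\lambda=\alpha/\sigma$. A bounded curve whose cluster points all lie in $\mathcal K$ approaches $\mathcal K$. $\square$

This completes the proof of the main result.

**Remark 1.** Suppose that the constants are admissible on $\mathbb R^n$ and $\sigma<m_g/L_f$. Since (5) is autonomous, the theorems apply to any state from a time at which it lies in $\mathcal D$. A state that never meets $\mathcal D$ never becomes feasible. So the theorems cover every state for which the printed claim of finite-time feasibility is true.

The other two theorems of Li et al. (2015), their Theorems 1 and 4, now follow quickly.

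**Corollary 1.** *Let Assumption 2 hold, let $(r,m_g,L_f)$ be admissible on $\mathbb R^n$, and let $0<\sigma<m_g/L_f$. Then the set of minimizers of $E_\sigma$ on $\mathcal D=\{V<r\}$ is $\mathcal G$, and every equilibrium in $\mathcal D$ belongs to $\mathcal K$.*

**Proof.** On $\mathcal F$ we have $E_\sigma=f$, and $\mathcal G\neq\emptyset$ by Assumption 2. A maximal state from $x_0\in\mathcal D\setminus\mathcal F$ is feasible at some time $T$. It has moved, so

$$E_\sigma(x_0)=f(x(T))+\int_0^T\|\dot x\|^2\,dt>\min_{\mathcal F}f .$$

This proves the first claim. For the second, apply Theorem 1 to the constant state. The equilibrium is then feasible, and (8) is its KKT system. $\square$

**Corollary 2.** *Let a maximal state satisfy the hypotheses of Theorem 1, and let Assumption 2 hold. If $f$ is pseudoconvex and each $g_i$ is quasiconvex, in particular if all are convex, then the state converges to a point of $\mathcal G$.*

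**Proof.** Let $x,y\in\mathcal F$ and $\alpha\in A(x)$. If $\alpha_i>0$, then $g_i(y)\le0=g_i(x)$. Quasiconvexity therefore gives

$$\langle\eta,y-x\rangle\le0\qquad\text{for all }\eta\in\partial V(x). \tag{9}$$

Let $z$ be a cluster point of the state. By (8) and (9), $\langle\nabla f(z),y-z\rangle\ge0$ for all $y\in\mathcal F$. Pseudoconvexity then gives $z\in\mathcal G$.

Consider the times after the state has become feasible. If $f(x(t))=f(z)$ at one of them, Theorem 2(i) forces the state to be constant from then on, and hence equal to $z$. Otherwise $f(x(t))>f(z)$ throughout, and pseudoconvexity and (9) give

$$\tfrac12\tfrac d{dt}\|x-z\|^2=\langle\nabla f(x)+\eta/\sigma,\,z-x\rangle\le0$$

almost everywhere. Thus $\|x(t)-z\|$ is eventually nonincreasing. It tends to zero along a sequence, so it tends to zero. $\square$

Admissible constants on all of $\mathbb R^n$ need not exist. The next corollary requires only the two assumptions.

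**Corollary 3.** *Let Assumptions 1 and 2 hold, and let $B$ be nonempty and bounded. There are $r_B,\sigma_B>0$ such that every maximal state with $0<\sigma<\sigma_B$, $x_0\in B$ and $V(x_0)<r_B$ satisfies the hypotheses of Theorem 1. All conclusions of Theorems 1 and 2 therefore hold for it.*

**Proof.** Put $c=1+\sup_Bf$ and $X=\{f+V\le c+1\}$. This set is compact, so Lemma 2 gives constants admissible on $X$, and we may take $r\le1$. Set $\sigma_B=\tau=m_g/L_f$ and $r_B=\min\{r,\tau\}$. The open set

$$\Omega=\{V<r,\ E_\tau<c\}$$

contains $x_0$ and lies in $X$. It suffices to show that the state stays in $\Omega$.

Before a first exit time, $v$ is nonincreasing by Theorem 1. So is $E_\tau(x)$, as we check at each good time.

If $v=0$, then $\dot v=0$, and $\frac d{dt}E_\tau(x)=\frac d{dt}E_\sigma(x)\le0$. If $v>0$, put $w=\nabla f(x)+\eta/\tau$. Then $\langle w,\eta\rangle\ge0$ by (4), and

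$$\tfrac d{dt}E_\tau(x)=\langle w,\dot x\rangle=-\|w\|^2-(1/\sigma-1/\tau)\langle w,\eta\rangle\le0 .$$

Both strict inequalities defining $\Omega$ would therefore still hold at the exit time, a contradiction. $\square$

**Remark 2.** The proof can be compared with the original one, and with the one obtained by specializing the general theory of subgradient flows. It saves work in three places.

First, both of those routes use the calculus of Clarke regular functions and their chain rule (Clarke, 1983; Drusvyatskiy, Ioffe, & Lewis, 2015). Here Fermat's rule suffices. Lemma 1 is the envelope argument of Milgrom and Segal (2002), applied to the classical dual form (2) of the penalty (see Burke, 1991).

Second, the original proof treats (iv) and (v) separately, the latter by semicontinuity and an estimate of the time spent near a noncritical point. The general theory uses invariance of limit sets, which rests on compactness of sets of solutions. Here one well-chosen time per unit interval settles both parts. Such choices occur in Bolte, Le, Moulines, and Pauwels (2024, Lemma 4), as does a last-time argument like that in Theorem 1. The Cauchy–Schwarz step is familiar from gradient systems (see Haraux & Jendoubi, 2015).

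Third, the original extracts subsequences with fixed index sets three times. It also imports results of Nistri and Quincampoix (2005) and Di Pillo and Grippo (1989). Here the constraint qualification enters once, in Lemma 2, and no index sets are tracked.

The lower bound in (4) is Demyanov's condition for exact penalization; Abbasov (2026) derives it from the Mangasarian–Fromovitz condition for the maximum penalty. Estimate (7) is the usual one for these networks (Chong et al., 1999; Forti et al., 2004; Li et al., 2015). The monotone distance in Corollary 2 is adapted from Li et al. (2015).

## 5. Examples

All examples have $n=1$ and satisfy the three assumptions of Li et al. (2015).

**Example 1** (The initial state must be restricted). Let $f(x)=-x$ and $g(x)=3x^4-20x^3+36x^2-1$. Then $g'(x)=12x(x-2)(x-3)$, and the critical values of $g$ are $-1$, $31$ and $26$. So $g'\ne0$ at the zeros of $g$, and all sublevel sets of $V$ are compact.

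For every $\sigma>0$ there is an $a>3$ with $g'(a)=\sigma$. The constant state $x\equiv a$ solves (5), and $g(a)>26$. It neither becomes feasible nor approaches $\mathcal K$.

Even boundedness can fail outside $\mathcal D$ when $\sigma>1$. Take $f(x)=-\frac12\max\{0,|x|-2\}^2$ and $g(x)=x^2-1$. The constants $(3,2,\frac14)$ are admissible on $\mathbb R$. For $\sigma=m_g/(2L_f)=4$ and $x_0>4$, the state solves $\dot x=x/2-2$ and is unbounded.

**Example 2** (Uniform constants need not exist). Let $f(x)=x^2$ and $g(x)=(x^2-1)e^{-x^2}$, so that $\mathcal F=[-1,1]$. Each $a>\sqrt2$ is an infeasible equilibrium for $\sigma=(a^2-2)e^{-a^2}$. Both this $\sigma$ and $V(a)$ tend to $0$ as $a\to\infty$. Hence no positive thresholds for $\sigma$ and $V(x_0)$ work on the whole line, and the bounded set in Corollary 3 is needed.

**Example 3** (The bounds are sharp). Let $f(x)=-x$, $g_1(x)=2(x-1)$ and $g_2(x)=-2(x+1)$. The constants $(r,2,1)$ are admissible on $\mathbb R$ for every $r>0$. For $\sigma<2$ and $x_0>1$, we have $\dot v=-\rho$ until the state becomes feasible, so the time $V(x_0)/\rho$ is exact. For $\sigma=m_g/L_f=2$, every $x>1$ is an infeasible equilibrium.

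## 6. Conclusion

Writing the violation as a maximum over a cube reduces the analysis of the network to Fermat's rule, one differential inequality, and convergent subsequences. Under the Mangasarian–Fromovitz condition and coercivity of $f+V$, this gives finite-time feasibility and convergence to the KKT set for small $\sigma$ and small initial violation. The constants are global when a positive sublevel set of $V$ is bounded, and otherwise depend on a bounded set of initial states.
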